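# Lowering the Optimistic Budget: A Complexity Threshold for Linear Programs with Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with linear programming under the optimistic budgeted uncertainty of Guillaume, Kasperski and Zieliński. Each of $m$ constraints must withstand the deviation of $\Gamma$ of its $n$ uncertain coefficients, chosen by the decision maker. This problem is known to be inapproximable. We ask how far the budget must be lowered, from $\Gamma$ to $\Gamma'$, before a solution as good as the optimum for $\Gamma$ can be found. The answer depends on the number $D=n\Gamma'(n-\Gamma)/(\Gamma(n-\Gamma'))$. It suffices to solve $(mn)^{O((D+1)\log(m+1))}$ linear programs. Conversely, the problem remains NP-hard and inapproximable for all efficiently computable budgets with $D\ge n^{\epsilon}$. If $D$ is superlogarithmic and grows regularly, then the randomized Exponential Time Hypothesis excludes running time $2^{o(D)}$ times a polynomial. These two lower bounds use additional variables, whose coefficients are precise and are not counted in the budget.

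**Keywords:** Robustness · Budgeted uncertainty · Linear programming · Computational complexity

## 1 Introduction

The subject of this paper is the following optimization problem:

$$
\begin{aligned}
\mathrm{opt}(\Gamma)=\max\ & \mathbf c^T\mathbf x+\mathbf e^T\mathbf y\\
\text{s.t. }& \sum_{j\in[n]}(\hat a_{ij}+\delta_{ij}\Delta_{ij})x_j+\mathbf f_i^T\mathbf y\le b_i && i\in[m],\\
& \sum_{j\in[n]}\delta_{ij}=\Gamma && i\in[m],\\
& \delta_{ij}\in\{0,1\} && i\in[m],\ j\in[n],\\
& (\mathbf x,\mathbf y)\in\mathbb X .
\end{aligned}\tag{1}
$$

Here $[n]=\{1,\dots,n\}$. The $n$ variables in $\mathbf x$ have uncertain coefficients, with nominal values $\hat a_{ij}$ and deviations $\Delta_{ij}\ge0$. The variables in $\mathbf y$, if there are any, have precise coefficients. The set $\mathbb X$ is a bounded polyhedron in the nonnegative orthant, given by linear inequalities. All data are rational, and $|I|$ denotes the encoding length of an instance.

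In the budgeted model of Bertsimas and Sim [3], an adversary selects the $\Gamma$ deviating coefficients, and the robust counterpart is again a linear program. Guillaume, Kasperski and Zieliński [8] proposed to assume the most favorable selection instead. This leads to (1), which they stated without $\mathbf y$. The price of robustness becomes smaller, but convexity is lost. They showed that the optimistic problem is strongly NP-hard and not approximable within any factor, and that the same holds for uncertain right hand sides [8, Theorems 1 and 2].

These theorems cannot be strengthened with respect to the objective value. However, they treat the budget as rigid, although it is only a control parameter. A decision maker who asks for the budget $\Gamma$ may accept an equally profitable solution which is protected for a smaller budget $\Gamma'$. The reductions in [8] do not tell us how large a concession of this kind removes the hardness.

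The closest earlier results concern a single budget constraint. Problem (1) with $m=1$ includes the search for a sparse point of a polyhedron. Minimizing the number of nonzero variables or violated linear relations is hard to approximate within factors of the form $2^{\log^{1-\epsilon}n}$ [1]. So is the related minimum monotone satisfying assignment problem [6] (see [4] for algorithms). For monotone subset problems given by a membership oracle, approximate brute force search is optimal (see [7]). These results do not address prescribed pairs of budgets in (1), or the interaction of many uncertain constraints.

In this paper we show that the complexity is governed by $n$ times the odds ratio of the two budgets,

$$
D=n\cdot\frac{\Gamma'/(n-\Gamma')}{\Gamma/(n-\Gamma)}.\tag{2}
$$

In Sect. 3 we reduce the problem to $(mn)^{O((D+1)\log(m+1))}$ linear programs, for arbitrary deviations. In Sect. 4 we construct examples in which $2^{D/8}$ convex pieces are needed to interpolate between the feasible sets for the two budgets. In Sect. 5 we turn these examples into lower bounds for all algorithms, using the variables $\mathbf y$. For every efficiently computable pair of budgets with $D\ge n^\epsilon$, the inapproximability shown in [8] persists. Under the randomized Exponential Time Hypothesis and mild growth conditions on $D$, the exponent of our algorithm is optimal up to a factor $O(\log^2 n)$ for $m\le n$. Section 6 treats one uncertain constraint and uncertain right hand sides.

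Several known ideas enter the proofs. Lemma 1 is a sampling argument in the style of Clarkson [5]. Encoding a witness by a small set, so that much larger supersets can be list decoded, is an idea of Umans [13]. The use of extractors for such decoding is studied in [12]. Marx [11] used a conjunction over a family of hash functions to create gaps for monotone circuits. Lemma 6 is modeled on sequential decoding of random tree codes [14].

## 2 The Problem with Two Budgets

A solution $(\mathbf x,\mathbf y)$ is called *$\Gamma$-feasible* if it satisfies the constraints of (1) for some $\boldsymbol\delta$. Throughout the paper, logarithms are binary and the budgets are integers with

$$
1\le\Gamma'\le\Gamma\le n-1,\qquad K=n-\Gamma,\qquad K'=n-\Gamma'.
$$

Hence $D=n\Gamma'K/(\Gamma K')\in(0,n]$. Since $\Delta_{ij}x_j\ge0$, every $\Gamma$-feasible solution is $\Gamma'$-feasible. We study the following problem.

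> $\mathrm{Rel}(\Gamma,\Gamma')$: given a feasible instance of (1), find a $\Gamma'$-feasible solution whose objective value is at least $\mathrm{opt}(\Gamma)$.

For $\Gamma'=\Gamma$ this is problem (1). Table 1 lists some consequences of Theorems 1 and 2. It shows that none of the quantities $\Gamma-\Gamma'$, $\Gamma/\Gamma'$ and $K'/K$ alone predicts the complexity.

**Table 1.** Complexity of $\mathrm{Rel}(\Gamma,\Gamma')$ when $m$ is a part of the input. The budgets are rounded to integers.

| $\Gamma$ | $\Gamma'$ | $D$ | Complexity |
|---|---|---|---|
| $n-1$ | $n-n^{0.99}$ | $\Theta(n^{0.01})$ | NP-hard |
| $n-1$ | $0.99n$ | $\Theta(1)$ | quasipolynomial time |
| $n-n^{0.51}$ | $n^{0.51}$ | $\Theta(n^{0.02})$ | NP-hard |
| $n-\sqrt n$ | $\sqrt n$ | $\Theta(1)$ | quasipolynomial time |
| $n^{0.99}$ | $1$ | $\Theta(n^{0.01})$ | NP-hard |
| $0.01n$ | $1$ | $\Theta(1)$ | quasipolynomial time |

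We will use the inequalities

$$
\frac n\Gamma\le2(D+1),\qquad \frac n{K'}\le2(D+1),\qquad \frac{n^2}{\Gamma K'}\le4(D+1).\tag{3}
$$

The first is clear for $\Gamma>n/2$. Otherwise $K\ge K'/2$, so $D\ge n/(2\Gamma)$. The second is clear for $K'>n/2$. Otherwise $\Gamma'\ge\Gamma/2$, so $D\ge n/(2K')$. The third follows from the first two, because $\max\{\Gamma,K'\}\ge n/2$.

## 3 Solving the Problem

A *selection* is a tuple $(S_1,\dots,S_m)$ of $\Gamma'$-element subsets of $[n]$. Setting $\delta_{ij}=1$ exactly for $j\in S_i$ gives a linear program whose solutions are $\Gamma'$-feasible. A selection *serves* $\mathbf x\in\mathbb R^n_+$ if

$$
\sum_{j\in S_i}\Delta_{ij}x_j\le\min_{S\subseteq[n],\,|S|=\Gamma}\ \sum_{j\in S}\Delta_{ij}x_j\qquad i\in[m].\tag{4}
$$

Guessing each $S_i$ separately would put $m$ into the exponent. The next theorem avoids this.

**Theorem 1.** *Given $\boldsymbol\Delta$, $\Gamma$ and $\Gamma'$, one can list $(mn)^{O((D+1)\log(m+1))}$ selections such that each $\mathbf x\in\mathbb R_+^n$ is served by one of them. The list can be built, and $\mathrm{Rel}(\Gamma,\Gamma')$ can be solved, in deterministic time $(mn)^{O((D+1)\log(m+1))}|I|^{O(1)}$.*

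The idea is that a few constraints give upper estimates of the variables which are accurate enough for all the other constraints. Let $\lambda=\lceil\log(m+1)\rceil$.

**Lemma 1.** *For any $\mathbf z_1,\dots,\mathbf z_m\in\mathbb R^n$ and $g>0$ there is a nonempty set $M\subseteq[m]$ with $|M|\le\lambda\lceil2n/g\rceil$ such that*

$$
\big|\{j\in[n]: z_{ij}>\max_{r\in M}z_{rj}\}\big|\le g\qquad i\in[m].
$$

*Proof.* Put $q=\lceil2n/g\rceil$. We build $M$ in rounds. Let $V$ be the set of indices $i$ for which the inequality does not hold yet, with $V=[m]$ initially. Draw $i,r_1,\dots,r_q$ independently and uniformly from $V$.

By symmetry, for each $j$ the number $z_{ij}$ is strictly larger than all of $z_{r_1j},\dots,z_{r_qj}$ with probability at most $1/(q+1)$. So the expected number of such $j$ is less than $g/2$, and this number exceeds $g$ with probability less than $1/2$. Hence adding some $r_1,\dots,r_q$ to $M$ removes at least half of $V$. After at most $\lambda$ rounds $V$ is empty. $\square$

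We also need the following inequality [2]. If $Y$ is a sum of $\kappa$-wise independent random variables with values in $[0,1]$, where $\kappa\ge4$ is even, and $\mu=\mathbb E[Y]$, then

$$
\Pr(|Y-\mu|\ge A)\le8\left(\frac{\kappa\mu+\kappa^2}{A^2}\right)^{\kappa/2}\qquad A>0.\tag{5}
$$

*Proof of Theorem 1.* If a row of $\boldsymbol\Delta$ has at least $\Gamma$ zeros, then we choose $S_i$ among them and discard the row. So assume that there is no such row.

The set of vectors served by a finite list is closed. It is therefore enough to serve the dense set of vectors $\mathbf x>\mathbf 0$ for which, in each row $i$, the positive products $\Delta_{ij}x_j$ are pairwise distinct. Fix such a vector. Let $\tau_i>0$ be the $\Gamma$th smallest product in row $i$, and let

$$
L_i=\{j\in[n]:\Delta_{ij}x_j\le\tau_i\}.
$$

Then $|L_i|=\Gamma$, and (4) holds if $S_i\subseteq L_i$ for each $i$.

Consider a triple $(M,C,J)$ with $M\subseteq[m]$, $J\subseteq C\subseteq[n]$ and $|C|\ge\Gamma'$. For $j\in C$ define

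$$
u_j=\begin{cases}x_j& j\in J,\\ \min\{\tau_r/\Delta_{rj}: r\in M,\ \Delta_{rj}>0\}& j\in C\setminus J,\end{cases}
$$

where $\min\emptyset=\infty$ and $0\cdot\infty=0$. In the selection *induced* by the triple, $S_i$ consists of the $\Gamma'$ indices $j\in C$ with the smallest values $\Delta_{ij}u_j$, ties being broken by index. We will find a triple with

$$
|M|+|J|=O(\lambda(D+1)),\tag{6}
$$

and with $C$ in a small explicit family, whose induced selection satisfies $S_i\subseteq L_i$ for all $i$. If $D>n/2$, then we take $M=\emptyset$ and $J=C=[n]$. Assume from now on that $D\le n/2$.

*The choice of $M$.* Let $g=\Gamma K'/(2n)\le\Gamma/2$. We have

$$
\Gamma-\Gamma'=\frac{\Gamma K'-\Gamma'K}{n}=\Big(1-\frac Dn\Big)\frac{\Gamma K'}{n}\ge g .
$$

Apply Lemma 1 to $z_{ij}=\Delta_{ij}/\tau_i$. By (3), it gives a set $M$ with $|M|\le5\lambda n^2/(\Gamma K')\le20\lambda(D+1)$. Define

$$
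G_i=\{j\in L_i: z_{ij}\le\max_{r\in M}z_{rj}\},\qquad J_0=\bigcup_{r\in M}([n]\setminus L_r).
$$

Then $|G_i|\ge\Gamma-g\ge\max\{\Gamma',\Gamma/2\}$. Moreover,

$$
|J_0|\le10\lambda nK/K'.\tag{7}
$$

Indeed, if $\Gamma\le n/2$, then $|J_0|\le n\le2nK/K'$. Otherwise $|M|\le10\lambda n/K'$, and $|J_0|\le|M|K$.

*The choice of $C$ and $J$.* Let $\kappa=2\lambda+4$ and $\rho=\min\{1,(4\Gamma'+64\kappa)/\Gamma\}$. Fix a prime $p\in(n,2n]$. Each polynomial $\varphi$ of degree less than $\kappa$ over $\mathbb Z_p=\{0,\dots,p-1\}$ defines the set

$$
C=\{j\in[n]:\varphi(j)<\lceil\rho p\rceil\}.
$$

This family has at most $(2n)^\kappa$ members and does not depend on $\mathbf x$. For a uniformly random $\varphi$, the events $j\in C$ are $\kappa$-wise independent, and each has probability in $[\rho,2\rho]$.

If $\rho=1$, then $C=[n]$ and $|C\cap G_i|\ge\Gamma'$ for all $i$. If $\rho<1$, then the mean $\mu$ of $|C\cap G_i|$ is at least $2\Gamma'+32\kappa$. Inequality (5) with $A=\mu/2$ gives

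$$
\Pr(|C\cap G_i|<\Gamma')\le8\cdot2^{-\kappa}\le\frac1{8m}.
$$

By Markov's inequality, $\Pr(|C\cap J_0|>4\rho|J_0|)\le1/2$. So some $C$ in the family satisfies $|C\cap G_i|\ge\Gamma'$ for all $i$, while the set $J=C\cap J_0$ satisfies

$$
|J|\le4\rho|J_0|\le\frac{16\Gamma'}{\Gamma}|J_0|+256\kappa\frac n\Gamma\le160\lambda D+512\kappa(D+1).
$$

Here we used (7) and (3). This proves (6).

*The induced selection serves $\mathbf x$.* Each $j\in C\setminus J$ belongs to $L_r$ for all $r\in M$. Hence $u_j\ge x_j$ for every $j\in C$.

We claim that $\Delta_{ij}u_j\le\tau_i$ for $j\in C\cap G_i$. This is clear if $j\in J$ or $\Delta_{ij}=0$. Otherwise some $r\in M$ satisfies $\Delta_{rj}/\tau_r\ge\Delta_{ij}/\tau_i>0$, and then $u_j\le\tau_r/\Delta_{rj}\le\tau_i/\Delta_{ij}$.

As $|C\cap G_i|\ge\Gamma'$, each $j\in S_i$ satisfies $\Delta_{ij}x_j\le\Delta_{ij}u_j\le\tau_i$. Thus $S_i\subseteq L_i$.

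*Enumeration.* Let $s=O(\lambda(D+1))$ be the bound in (6). There are $(mn)^{O(s)}$ triples in which $|M|+|J|\le s$ and $C$ is $[n]$ or a member of the above family. For a fixed triple, the induced selection is determined by the weak order of the numbers

$$
0,\qquad \Delta_{ij}x_j\ \ (j\in J),\qquad \Delta_{ij}\tau_r/\Delta_{rj}\ \ (j\in C\setminus J,\ r\in M,\ \Delta_{rj}>0),
$$

where $i\in[m]$. Regard these numbers as linear forms in at most $s$ independent positive unknowns, namely $x_j$ for $j\in J$ and $\tau_r$ for $r\in M$. Their pairwise differences define an arrangement of $(mn)^{O(1)}$ hyperplanes, which has $(mn)^{O(s)}$ faces. The sign vectors of the faces can be listed by inserting the hyperplanes one by one and testing each extension by linear programming. We output one selection for each triple and each sign vector. The list does not depend on $\mathbf x$, and it contains the selection found above.

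Finally, we solve the linear program of every listed selection and return the best solution. By (4), an optimal $\Gamma$-feasible solution is feasible for one of these programs. $\square$

The list does not depend on $\mathbb X$ either. So the same reduction to deterministic problems applies when $\mathbb X$ is a set of 0-1 vectors.

## 4 A Family of Examples

In this section we show where the quantity $D$ comes from. A *layout* consists of disjoint *blocks* $Q_1,\dots,Q_B\subseteq[n]$ of equal size $R$, and of integers $1\le k\le k'<R$. There is one uncertain constraint per block, and $\Delta_{ij}=1$ for $j\in Q_i$. We use the three layouts of Table 2.

**Table 2.** The layouts.

| Layout | Available if | $B$ | $R$ | $k$ | $k'$ | $\Delta_{ij}$ for $j\notin Q_i$ | $\eta$ |
|---|---|---|---|---|---|---|---|
| I | always | $1$ | $n$ | $K$ | $K'$ | none | $0$ |
| II | $K'\le n/2$ | $\lfloor n/(2K')\rfloor$ | $2K'$ | $K$ | $K'$ | $0$ | $0$ |
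| III | $\Gamma\le n/2$ | $\lfloor n/(2\Gamma)\rfloor$ | $2\Gamma$ | $\Gamma$ | $2\Gamma-\Gamma'$ | $\Gamma+1$ | positive |

The constraints associated with a layout are

$$
\sum_{j\in[n]}\delta_{ij}\Delta_{ij}x_j\le\Gamma\eta t\quad(i\in[B]),\qquad x_j=v_j+\eta t\quad(j\in[n]),\qquad \mathbf v\in[0,1]^n,\ t\in[0,1].\tag{8}
$$

A set $T\subseteq[n]$ is *$k$-sparse* if $|T\cap Q_i|\le k$ for each $i\in[B]$. We define $k'$-sparse sets in the same way.

**Lemma 2.** *In each layout the following hold.*

*(a) If $T$ is $k$-sparse, $\mathbf v$ is its characteristic vector and $t=1$, then (8) can be satisfied with the budget $\Gamma$.*

*(b) If (8) is satisfied with the budget $\Gamma'$ and $t>0$, then the set $\{j:v_j>\Gamma\eta t\}$ is $k'$-sparse.*

*Proof.* Say that row $i$ *marks* $j$ if $\delta_{ij}=1$.

(a) In layouts I and II let row $i$ mark $\Gamma$ indices outside $T\cap Q_i$. Its left hand side is then $0$. In layout III let it mark $\Gamma$ indices of $Q_i\setminus T$. Its left hand side is then $\Gamma\eta$.

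(b) Every $j\in Q_i$ marked by row $i$ satisfies $v_j\le x_j\le\Gamma\eta t$. So it suffices to show that row $i$ marks at least $R-k'$ indices of $Q_i$. In layout I it marks $\Gamma'=R-k'$ of them. In layout II it marks at least $\Gamma'-(n-2K')=K'=R-k'$. In layout III a marked index outside $Q_i$ would contribute at least $(\Gamma+1)\eta t>\Gamma\eta t$. Hence all $\Gamma'=R-k'$ marked indices lie in $Q_i$. $\square$

For a layout, define

$$
\alpha=1-\frac{k'}R,\qquad E=B\log\left(\binom Rk\Big/\binom{k'}k\right).
$$

Then $n\ge E\ge Bk\log(R/k')\ge Bk\alpha$. The *principal* layout is II if $K'\le n/2$, it is III if $K'>n/2\ge\Gamma$, and it is I otherwise. In these three cases we have, respectively,

$$
Bk\alpha\ge\frac{nK}{8K'}\ge\frac D8,\qquad Bk\alpha\ge\frac{n\Gamma'}{8\Gamma}\ge\frac D8,\qquad Bk\alpha=\frac{K\Gamma'}n\ge\frac D4 .
$$

Thus the principal layout always satisfies

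$$
E\ge Bk\alpha\ge D/8.\tag{9}
$$

**Proposition 1.** *For all $n,\Gamma,\Gamma'$ there is an instance of (1), with $m\le n$, with no variables $\mathbf y$ and with $\mathbb X$ a box, that has the following property. If a union of convex sets contains all $\Gamma$-feasible solutions and only $\Gamma'$-feasible ones, then it has at least $2^{D/8}$ members.*

*Proof.* Take the principal layout, with $\eta=2^{-n-1}/\Gamma$ if it is III. Fix $t=1$ and eliminate $\mathbf v$, so that $\mathbb X=[\eta,1+\eta]^n$.

Consider the $\binom Rk^B$ sets formed by choosing exactly $k$ indices in each block. By Lemma 2(a), each of them yields a $\Gamma$-feasible point. Take all such points lying in one convex member of the union. Their average is $\Gamma'$-feasible, and it has $v_j\ge2^{-n}>\Gamma\eta$ whenever $j$ belongs to one of the corresponding sets. By Lemma 2(b), the union of these sets is $k'$-sparse.

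So one member contains at most $\binom{k'}k^B$ of the points, and at least $2^E\ge2^{D/8}$ members are needed. $\square$

In particular, the list in Theorem 1 must sometimes contain $2^{D/8}$ selections.

## 5 Uncertain Constraint Coefficients

We now pass from lists to arbitrary algorithms. Let $\mathrm{Gap}(\Gamma,\Gamma')$ be the problem of distinguishing between

$$
\mathrm{opt}(\Gamma)=1\qquad\text{and}\qquad\mathrm{opt}(\Gamma')=0,
$$

for instances of (1) in which the zero vector is $\Gamma$-feasible and the objective takes values in $[0,1]$. An algorithm for $\mathrm{Rel}(\Gamma,\Gamma')$ solves this problem. So does any algorithm that returns a $\Gamma'$-feasible solution attaining some positive fraction of $\mathrm{opt}(\Gamma)$.

The *randomized Exponential Time Hypothesis* (ETH, cf. [10]) states that 3-SAT with $d$ variables has no bounded-error algorithm with running time $2^{o(d)}$.

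**Theorem 2.** *Let $\Gamma=\Gamma(n)$ and $\Gamma'=\Gamma'(n)$ be computable in time polynomial in $n$, and let $D(n)$ be given by (2). The following hold for problem (1), with the variables $\mathbf y$ allowed, even if $m\le n$.*

*(a) If $D(n)\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$, then $\mathrm{Gap}(\Gamma,\Gamma')$ is NP-hard.*

*(b) If $D(n)/\log n\to\infty$ and $D(n+1)=O(D(n))$, then $\mathrm{Gap}(\Gamma,\Gamma')$ cannot be solved in time $2^{o(D)}|I|^{O(1)}$, unless the randomized ETH fails.*

If $D(n)\le n^{o(1)}$, then the algorithm of Theorem 1 runs in time $2^{|I|^{o(1)}}$. So part (a) cannot be extended to any such pair of budgets, unless every problem in NP can be solved in time $2^{O(N^\epsilon)}$ for all $\epsilon>0$, where $N$ is the input length.

The proof encodes truth assignments by $k$-sparse sets. The difficulty is that a $\Gamma'$-feasible solution only provides a $k'$-sparse set, which can be much larger. This set must then be decoded by linear inequalities.

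### 5.1 From Codes to Linear Programs

A *code of depth $d$* assigns a set $F(w)\subseteq[n]$ to each nonempty binary string $w$ of length at most $d$. It is given by Boolean circuits deciding whether $j\in F(w)$, one for each $j$ and each length. Let $\bar F(w)$ be the union of $F(w')$ over all nonempty prefixes $w'$ of $w$, including $w$ itself. Define

$$
A_l(T)=\{w\in\{0,1\}^l:\bar F(w)\subseteq T\}\qquad l=0,\dots,d.
$$

Given an integer $\Lambda\ge1$, we call $T$ *thin* if $|A_l(T)|\le\Lambda$ for all $l$. A code is *$\Lambda$-good* for a layout if

- (G1) $\bar F(w)$ is $k$-sparse for every $w$, and
- (G2) every $k'$-sparse set is thin.

A *monotone circuit* consists of AND gates, OR gates and constants. Its input will be the characteristic vector of a set $T\subseteq[n]$.

**Lemma 3.** *Given a code of depth $d$, a Boolean circuit $\psi$ with $d$ inputs, and $\Lambda$ in unary, one can build in polynomial time a monotone circuit with the following properties. It accepts $T$ if some $w\in A_d(T)$ satisfies $\psi$. It rejects $T$ if $T$ is thin and no $w\in A_d(T)$ satisfies $\psi$.*

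*Proof.* Say that a gate *tracks* a property of $T$ if it outputs 1 whenever the property holds, and outputs 0 whenever $T$ is thin and the property fails.

Read strings as binary integers, the empty string being $0$. Let $\mathcal P$ consist of the first $d\Lambda^2+1$ primes. For $p\in\mathcal P$ and $0\le a<p$ put

$$
W_{l,p,a}=\{w\in A_l(T): w\equiv a\pmod p\}.
$$

The difference of two distinct strings of length $l$ has at most $d$ prime divisors. Hence, if $T$ is thin, then for each $l$ there is a *separating* prime $p\in\mathcal P$, for which $|W_{l,p,a}|\le1$ for all $a$.

We build the circuit by levels. For each pair $(p,a)$, level $l$ has a gate $r_0$ tracking the property "$W_{l,p,a}\ne\emptyset$". For each $s\in[l]$ and $\beta\in\{0,1\}$ it also has a gate $r_{s,\beta}$ tracking the property "some $w\in W_{l,p,a}$ has $w_s=\beta$". Level 0 consists of constants, because $A_0(T)$ consists of the empty string.

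Suppose that level $l$ has been built. Let $\chi$ be any Boolean circuit with $l+1$ inputs. We show how to track the property

$$
\text{some string in }A_{l+1}(T)\text{ satisfies }\chi.\tag{10}
$$

For $\beta\in\{0,1\}$ consider the following predicate of $w\in\{0,1\}^l$ and $T$:

$$
\chi(w\beta)\ \wedge\ \bigwedge_{j\in[n]}\big(j\notin F(w\beta)\ \vee\ j\in T\big).\tag{11}
$$

Property (10) holds if and only if (11) holds for some $\beta$ and some $w\in A_l(T)$.

By De Morgan's laws, (11) has a circuit of polynomial size in which negations are applied only to the bits of $w$. For a given pair $(p,a)$, replace each literal $w_s$ by $r_{s,1}$ and each literal $\neg w_s$ by $r_{s,0}$, and take the conjunction of the output with $r_0$. Call the resulting monotone gate $H_{p,a,\beta}$. It has two properties.

First, if some $w\in W_{l,p,a}$ satisfies (11), then $H_{p,a,\beta}=1$. Indeed, $r_0=1$, every literal true at $w$ has been replaced by a gate with value 1, and the circuit is monotone.

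Second, let $T$ be thin, let $p$ be separating and let $H_{p,a,\beta}=1$. Then $r_0=1$ shows that $W_{l,p,a}=\{w\}$ for some $w$. The gates $r_{s,0}$ and $r_{s,1}$ have exactly the values of the literals at $w$. So $w$ satisfies (11).

It follows that the gate

$$
\bigwedge_{p\in\mathcal P}\ \bigvee_{0\le a<p}\ \bigvee_{\beta\in\{0,1\}}H_{p,a,\beta}
$$

tracks (10). Every property needed at level $l+1$ has the form (10), where $\chi$ tests a residue and at most one bit. The output gate is obtained for $l=d-1$ and $\chi=\psi$.

The primes in $\mathcal P$ are polynomially bounded, and the gates of one level are shared by all the gates of the next. So each level adds polynomially many gates. $\square$

**Lemma 4.** *Given a layout, a code of depth $d$ satisfying (G1), a circuit $\psi$ with $d$ inputs, and $\Lambda$ in unary, one can build in polynomial time an instance of (1) with $m=B$, in which the zero vector is $\Gamma$-feasible and the objective takes values in $[0,1]$, such that the following holds. If $\psi$ is satisfiable, then $\mathrm{opt}(\Gamma)=1$. If $\psi$ is not satisfiable and the code is $\Lambda$-good, then $\mathrm{opt}(\Gamma')=0$.*

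*Proof.* Take the circuit of Lemma 3, with AND and OR gates of fan-in two, and let $s$ be the number of its gates. In layout III put $\eta=2^{-s-1}/\Gamma$. Associate the variables $v_1,\dots,v_n$ of (8) with the inputs, and a new variable $v_g\in[0,1]$ with each gate $g$. We maximize $t$ subject to (8) and

$$
\begin{aligned}
&v_g\le v_{g'},\quad v_g\le v_{g''} && \text{if } g=g'\wedge g'',\\
&v_g\le v_{g'}+v_{g''} && \text{if } g=g'\vee g'',\\
&v_g=0 && \text{if $g$ is the constant } 0,\\
&t\le v_g && \text{if $g$ is the output gate.}
\end{aligned}
$$

This is an instance of (1), in which $\mathbf y$ consists of $t$ and all the variables $v$. The zero vector is $\Gamma$-feasible.

Suppose that $w$ satisfies $\psi$, and let $T=\bar F(w)$. Then $w\in A_d(T)$, so the circuit accepts $T$. Set $t=1$, and give each input and gate variable its Boolean value on $T$. By (G1) and Lemma 2(a), this solution is $\Gamma$-feasible.

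Now suppose that $\psi$ is not satisfiable, the code is $\Lambda$-good, and some $\Gamma'$-feasible solution has $t>0$. By Lemma 2(b) and (G2), the set $T=\{j\in[n]:v_j>\Gamma\eta t\}$ is thin. Hence the circuit rejects $T$.

The variable of each false input is at most $\Gamma\eta t$. By induction in a topological order, if the $q$th gate is false on $T$, then its variable is at most $2^q\Gamma\eta t$. For the output gate we get $t\le2^s\Gamma\eta t\le t/2$, a contradiction. $\square$

### 5.2 An Explicit Code

We use the following special case of the explicit strong extractors of Guruswami, Umans and Vadhan [9]. There is an absolute constant $c_0$ with the following property. For all integers $z\ge1$ and $d\ge4z$ there is a map

$$
\mathrm{Ext}:\{0,1\}^d\times\Sigma\to\{0,1\}^{2z},\qquad|\Sigma|\le d^{c_0},
$$

uniformly computable in polynomial time. If $w$ is uniform on any set of at least $2^{4z}$ strings, and $\sigma$ is independent and uniform on $\Sigma$, then $(\sigma,\mathrm{Ext}(w,\sigma))$ is within total variation distance $1/10$ of the uniform distribution.

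**Lemma 5.** *If $d\ge1$ and a layout of Table 2 satisfies $Bk\alpha\ge2d^{c_0+1}$, then a $16n^4$-good code of depth $d$ can be built in time polynomial in $n$.*

*Proof.* Let $z=\lceil\log R\rceil$, so that $2^z<2R$ and $2^{4z}\le16n^4$. If $d\le4z$, then the code $F\equiv\emptyset$ is good. Assume that $d>4z$.

Put $r=\lceil1/(2\alpha)\rceil\le1/\alpha$. We have $r\le k$. Indeed, $k\ge1/\alpha$ in layout I by assumption, $r=1$ in layout II, and $r=\lceil\Gamma/\Gamma'\rceil\le\Gamma$ in layout III. Therefore

$$
B\lfloor k/r\rfloor\ge\frac{Bk}{2r}\ge\frac{Bk\alpha}2\ge d|\Sigma|.
$$

So we can assign a block $Q(l,\sigma)$ to each pair $(l,\sigma)\in[d]\times\Sigma$, using each block at most $\lfloor k/r\rfloor$ times.

Identify each block with a subset of its own copy of the field $\mathbb F_{2^z}$, and fix distinct $\xi_1,\dots,\xi_r\in\mathbb F_{2^z}$. For $\mathbf a=(a_0,a_1)\in\mathbb F_{2^z}^2\cong\{0,1\}^{2z}$ let

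$$
P_{l,\sigma}(\mathbf a)=\{a_0+a_1\xi_s:s\in[r]\}\cap Q(l,\sigma).
$$

For $w$ of length $l$ define

$$
F(w)=\bigcup_{\sigma\in\Sigma}P_{l,\sigma}\big(\mathrm{Ext}(w0^{d-l},\sigma)\big).
$$

Each pair $(l,\sigma)$ contributes at most $r$ indices to its block, so (G1) holds.

Let $T$ be $k'$-sparse, and fix $l\in[d]$ and $\sigma\in\Sigma$. For a uniform $\mathbf a$, the points $a_0+a_1\xi_s$ are uniform and pairwise independent. Let $Y$ count the indices $s$ for which this point lies in $Q(l,\sigma)\setminus T$. Then $\mu=\mathbb E[Y]\ge r\alpha R/2^z>1/4$ and $\mathbb E[Y^2]\le\mu+\mu^2$. By the Cauchy–Schwarz inequality,

$$
\Pr\big(P_{l,\sigma}(\mathbf a)\not\subseteq T\big)=\Pr(Y>0)\ge\frac{\mu}{1+\mu}>\frac15 .
$$

So this event has probability greater than $1/5$ for a uniform pair $(\sigma,\mathbf a)$. It never occurs for $\mathbf a=\mathrm{Ext}(w0^{d-l},\sigma)$ with $w\in A_l(T)$. The extractor property now gives $|A_l(T)|<2^{4z}$, which proves (G2). $\square$

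### 5.3 A Random Code

With randomization, the depth of the code can reach the counting bound $E$ from the proof of Proposition 1.

**Lemma 6.** *For each layout, a code of depth $\lceil E\rceil$ satisfying (G1) can be sampled in time polynomial in $n$, so that it is $270n^4$-good with probability at least $9/10$.*

*Proof.* Each string will pick $k$ distinct indices in every block, one at a time, in $H=Bk\le n$ steps. Step $h=(i-1)k+s+1$, where $0\le s<k$, picks one of the $R-s$ indices of $Q_i$ not picked before. Define

$$
p_h=\frac{k'-s}{R-s}\in[1/n,1),\qquad\pi_h=p_1\cdots p_h,\qquad d_h=\lceil\log(1/\pi_h)\rceil,
$$

with $\pi_0=1$ and $d_0=0$. Then $\pi_H=2^{-E}$ and $1\le d_1\le\dots\le d_H=\lceil E\rceil\le n$. Also,

$$
1\le2^{d_h}\pi_h<2,\qquad2^{d_h-d_{h-1}}<2/p_h\le2n.\tag{12}
$$

Choose a uniformly random polynomial $\varphi$ of degree less than $270n^5$ over $\mathbb F_{2^{3n}}$. Its values at any $270n^5$ or fewer distinct points are independent and uniform, also when the points are chosen adaptively. Encode the pairs $(h,w)$ with $|w|=d_h$ as distinct field elements, and read the values of $\varphi$ as integers.

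For $w$ of length $d_h$ we define the pick $j_h(w)$ recursively. Remove from $Q_i$ the earlier picks $j_{h'}(w_1\dots w_{d_{h'}})$, $h'<h$. Among the remaining $R-s$ indices, numbered from zero, take the one with number $\varphi(h,w)\bmod(R-s)$. Each of these numbers occurs with probability at most

$$
\frac1{R-s}+2^{-3n}\le\frac{1+1/n}{R-s}.
$$

Let $F(w)=\{j_h(w):d_h=|w|\}$. This code has circuits of polynomial size and satisfies (G1).

The sets $A_l(T)$ can only grow with $T$. So, to prove (G2), it suffices to consider sets $T$ with exactly $k'$ indices in each block. Fix such a set. Let $V_h$ consist of the strings of length $d_h$ whose first $h$ picks lie in $T$, and put

$$
\Lambda_h=9n^3\,2^{d_h}\pi_h\,(1+1/n)^{2h}\le135n^3 .
$$

Clearly $|V_0|=1\le\Lambda_0$. We reveal $V_1,V_2,\dots$ in turn and stop as soon as $|V_h|>\Lambda_h$. In step $h$ we evaluate $\varphi(h,w)$ for the extensions $w$ of the strings of $V_{h-1}$ to length $d_h$. By (12), these are at most $270n^4$ new points. So all the values revealed in the process are independent and uniform.

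For each extension, exactly $k'-s$ of the $R-s$ available indices lie in $T$. Hence, conditionally on the past, $|V_h|$ is a sum of independent 0-1 variables with mean at most

$$
\mu=\Lambda_{h-1}\,2^{d_h-d_{h-1}}\,p_h\,(1+1/n)=\frac{\Lambda_h}{1+1/n}.
$$

Since $\mu\ge9n^3$, the Chernoff bound shows that the process stops at step $h$ with probability at most $\exp(-\mu/(3n^2))\le e^{-3n}$. By the union bound, with probability at least $1-n2^ne^{-3n}\ge9/10$ we have $|V_h|\le135n^3$ for all $h$ and all $T$.

Finally, given $l$, let $h$ be the largest index with $d_h\le l$. Then $A_l(T)$ consists of the extensions of the strings of $V_h$ to length $l$. By (12), $|A_l(T)|\le2n|V_h|\le270n^4$. $\square$

### 5.4 Proof of Theorem 2

Let $\psi$ be a 3-CNF formula with $d$ variables. In both parts we use the principal layout, so that $m=B\le n$.

(a) Choose $n$, polynomial in $d$, such that $D(n)\ge16d^{c_0+1}$. By (9), Lemma 5 applies. Lemma 4 then gives a deterministic polynomial time reduction from 3-SAT to $\mathrm{Gap}(\Gamma,\Gamma')$.

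(b) Choose the smallest $n$ with $D(n)\ge8d$. The growth conditions imply $D(n)=O(d)$ and $n=2^{o(d)}$. By (9), $\lceil E\rceil\ge d$. Add dummy variables to $\psi$, so that it has $\lceil E\rceil$ inputs, and apply Lemmas 6 and 4. In time $2^{o(d)}$ we obtain an instance which, with probability at least $9/10$, is an instance of $\mathrm{Gap}(\Gamma,\Gamma')$ with the same answer as $\psi$. An algorithm with running time $2^{o(D)}|I|^{O(1)}$ would thus decide 3-SAT with bounded error in time $2^{o(d)}$. $\square$

If $\Gamma>n/2$, then $\eta=0$ and all the coefficients in the reduction belong to $\{-1,0,1\}$. So in this case the NP-hardness in part (a) is strong.

## 6 One Uncertain Constraint and Uncertain Right Hand Sides

The exponent $D$ reflects the interaction of many constraints. To see this, we now examine two problems with only one budget equation. The first is (1) with $m=1$. The second is the model of [8, Sect. 6] with $n$ uncertain right hand sides:

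$$
\max\Big\{\mathbf e^T\mathbf y:\ \mathbf f_j^T\mathbf y\le\hat b_j-\delta_j\Delta_j\ \ (j\in[n]),\ \ \sum_{j\in[n]}\delta_j=\Gamma,\ \ \boldsymbol\delta\in\{0,1\}^n,\ \ \mathbf y\in\mathbb X\Big\}.\tag{13}
$$

The problems Rel and Gap are defined for (13) as before. Let

$$
E_1=\log\left(\binom n{\Gamma'}\Big/\binom{\Gamma}{\Gamma'}\right).
$$

The identity $\binom n\Gamma\binom\Gamma{\Gamma'}=\binom n{\Gamma'}\binom{K'}K$ shows that $E_1$ is the value of $E$ for layout I. The *randomized Strong ETH* (cf. [10]) states that for each $\epsilon>0$ there is $q$ such that $q$-SAT with $d$ variables has no bounded-error algorithm with running time $O(2^{(1-\epsilon)d})$.

**Theorem 3.** *For (1) with $m=1$ and the variables $\mathbf y$ allowed, and also for (13), the following hold.*

*(a) $\mathrm{Rel}(\Gamma,\Gamma')$ can be solved with bounded error in time $2^{E_1}|I|^{O(1)}$.*

*(b) Let the budgets be computable in time polynomial in $n$, with $E_1(n)/\log n\to\infty$ and $E_1(n+1)/E_1(n)\to1$. Under the randomized Strong ETH, there is no $\epsilon>0$ for which $\mathrm{Gap}(\Gamma,\Gamma')$ can be solved in time $2^{(1-\epsilon)E_1}|I|^{O(1)}$.*

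*Proof.* Part (a) is the usual approximate brute force search (cf. [7]). A uniformly random $\Gamma'$-element subset of $[n]$ is contained in the support of a fixed optimal $\boldsymbol\delta$ with probability $2^{-E_1}$. We draw $\lceil2^{E_1+1}\rceil$ such subsets, solve the corresponding linear programs and return the best solution.

For (b), take a $q$-CNF formula with $d$ variables and the smallest $n$ with $E_1(n)\ge d$. Then $E_1(n)=(1+o(1))d$ and $n=2^{o(d)}$. We proceed as in the proof of Theorem 2(b), with layout I. The assumed algorithm would decide $q$-SAT in time $2^{(1-\epsilon+o(1))d}$ for every $q$.

The uncertain constraint of layout I says exactly that $v_j=0$ whenever $\delta_j=1$. It can be replaced by the constraints $v_j\le1-\delta_j$, $j\in[n]$, which gives an instance of (13). $\square$

For example, if $\Gamma=n-1$ and $\Gamma'=n-\lceil n^{0.99}\rceil$, or if $\Gamma=\lfloor n^{0.99}\rfloor$ and $\Gamma'=1$, then $E_1\le\log n$. For these budgets one uncertain constraint is easy to handle, while the problem with many constraints is NP-hard.

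## 7 Conclusion

We have determined how far the inapproximability of optimistic budgeted linear programming extends when the budget may be lowered. It persists for all efficiently computable budgets with $D\ge n^\epsilon$. If $D\le n^{o(1)}$, then the problem is solvable in time $2^{|I|^{o(1)}}$, with no loss in the objective value and for any number of constraints.

Some questions remain open. The exponents in Theorems 1 and 2 differ by two logarithmic factors. In particular, we do not know whether the case $D=O(1)$ is polynomially solvable when $m$ is a part of the input. Also, our reductions use polynomially many variables with precise coefficients. Theorem 1 and Proposition 1 hold without such variables, but we have not shown that the NP-hardness threshold stays the same when every variable is counted in the budget.
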